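# Surplus users in the shuffle model

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Zhilyaev's Notes [1, Proposition 3.1] show that a shuffled randomizer which is $(\epsilon,\delta)$-differentially private for $n$ users stays so for any $N\ge n$ users. This allows a protocol to be deployed before the number of participants is known. In the bit flipping protocol of [1] the surplus users also add noise, so privacy improves and the error of the count grows.

We ask whether this is forced. A user who sends many messages can secret-share the data and need not be locally private at all. Could such a protocol hold its noise fixed as $N$ grows?

It cannot. Moreover, the two simplest protocols of [1] are universal: every other protocol is a post-processing of them. Take any randomizer, with any number of messages, that is $(\epsilon,\delta)$-private for $n$ users, and let $N\geq n$ users run it.

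- **The protocol amplifies its own privacy.** For $\epsilon\le1$ and $0<\delta\le 1/e$ it is
$$\left(6\epsilon\sqrt{\frac nN\ln\frac1\delta},\ 5\delta\right)\text{-differentially private.}$$
Proposition 4.1 covers all $\epsilon$. The rate is optimal up to a constant for every $n$.

- **The protocol is a post-processing of bit flipping.** If the data are bits and $n$ divides $N$, the whole transcript can be generated from the sum of the $N$ bits, each flipped with the frequency $q$ given by
$$(1-2q)^n=\frac{e^\epsilon-1}{e^\epsilon+1}.$$
The simulation is exact for $\delta=0$ and has error $O(N\delta/(n\epsilon))$ in general. With any larger $q$, the error need not vanish with $\delta$.

- **On any finite domain, the protocol is a post-processing of clear reports mixed with fake records.** For large $n$ the expected number of fake records is about $\frac12\lfloor N/n\rfloor\ln\frac{e^\epsilon+1}{e^\epsilon-1}$. They may be drawn from any distribution.

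- **Every $n$ users add one geometric noise term to the counts.** Away from nearly empty bins, the transcript can be generated from the histogram perturbed by $\lfloor N/n\rfloor$ geometric variables of ratio $e^{-\epsilon}$. This number of terms is exactly optimal.

For $n=1$ the first statement is privacy amplification by shuffling [2, 3, 4, 5]. Feldman, McMillan and Talwar [5] obtain the optimal order of $\epsilon$ there, with a term of order $N\delta$ in the second parameter. See [6] for further single-message results beyond pure local privacy. A single-message protocol with $n>1$ can be treated through its $(\epsilon+\ln n,\delta)$ local privacy [3], but this loses the leading factor $\epsilon$.

For multi-message protocols that route is closed, since their randomizers need not be locally private [7]. The general tools we know of for them are domination of single messages [8] and reduction to pan-privacy at a constant honest fraction [9, 10]. Neither gives amplification or a universal protocol.

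The case $n=1$ of the second statement is the lemma of Kairouz, Oh and Viswanath [11]. The third statement extends the blanket and clone decompositions of [4, 5]. Those arguments write one user's output as a mixture of distributions, which may be impossible when $n>1$. We use mixtures of signed measures that become positive after $n$ of them are convolved.

## 2 Differential privacy and simulation

All measures are on countable sets. We write $\|\cdot\|$ for the $\ell_1$ norm, so total variation distance is $\frac12\|P-Q\|$.

**Definition.** Distributions $P,Q$ are **$(\epsilon,\delta)$-close** if $P(S)\le e^\epsilon Q(S)+\delta$ and $Q(S)\le e^\epsilon P(S)+\delta$ for all sets $S$. An algorithm is **$(\epsilon,\delta)$-private** if its outputs on any two datasets differing in one record are $(\epsilon,\delta)$-close.

Closeness is preserved by post-processing, and by mixing close pairs with common weights. We do not use the point-wise notion of [1].

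**Definition.** An algorithm $M$ is **simulated from** an algorithm $Z$ **with error $\eta$** if there is a randomized map $K$, independent of the data, such that $M(D)$ and $K(Z(D))$ are within total variation $\eta$ for every dataset $D$.

A simulation transfers every privacy guarantee and every estimation lower bound from $Z$ to $M$, up to the error $\eta$. We make no claim about the running time of $K$.

A signed measure $\sigma$ of total mass 1 satisfies $\|\sigma\|\le1+2\eta$ exactly when $\sigma(S)\ge-\eta$ for all $S$. Write $\sigma^\natural=\sigma_+/\|\sigma_+\|$ for its normalized positive part.

**Lemma 2.1.** *If $\sigma$ has total mass 1 and $\|\sigma\|\le1+2\eta$, then $\frac12\|\sigma-\sigma^\natural\|\le\eta$.*

*Proof.* Let $a=\|\sigma_-\|\le\eta$. Then $\|\sigma_+\|=1+a$, so both $\|\sigma-\sigma_+\|$ and $\|\sigma_+-\sigma^\natural\|$ equal $a$. □

## 3 Multi-message shuffling setup

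Each user holds a value $x$ in a finite domain $\mathcal X$. All users independently apply the same randomizer $\mathcal R$, which outputs a finite multiset of messages from a countable alphabet. Let $\mu_x$ be the distribution of $\mathcal R(x)$. The shuffler releases the **transcript**, which is the multiset union of all outputs.

We write convolution with respect to multiset union as a product. This product is commutative and satisfies $\|\sigma\sigma'\|\le\|\sigma\|\|\sigma'\|$. The transcript of a dataset $D=(x_1,\dots,x_N)$ has distribution
$$M(D)=\mu_{x_1}\cdots\mu_{x_N}.$$
We write $D+x$ and $D-x$ for adding and removing a record.

**Standing assumption.** *$M$ is $(\epsilon,\delta)$-private on datasets of $n$ records, where $\epsilon>0$ and $\delta\ge0$.*

Multiplying by another factor $\mu_x$ is post-processing, so the assumption extends to all larger datasets. This is Proposition 3.1 of [1].

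The randomizer may depend on both $n$ and $N$. The assumption is thus the robust shuffle privacy of [9] with honest fraction $n/N$. If there are public coins and privacy holds for each of their values, our results apply conditionally on the coins.

Throughout,
$$b=e^\epsilon-1,\qquad v=b^2e^{-\epsilon},\qquad \theta=\frac{e^\epsilon-1}{e^\epsilon+1}.$$

## 4 Privacy gained from surplus users

**Proposition 4.1.** *Let $k\ge1$ be an integer with $kn<N$. Let $0<\epsilon'\le1$, $0<\beta\le1/e$ and $t=\frac{e^{\epsilon'}-1}{e^{\epsilon'}+1}$. If*
$$k\ \ge\ 2\left(\frac v{t^2}+\frac b{3t}\right)\ln\frac1\beta, \tag{4.1}$$
*then $M$ is $\big(\epsilon',\,(1+e^{\epsilon'})\delta+\beta\big)$-private for $N$ users. Whether or not (4.1) holds, the transcripts of neighboring datasets of size $N$ are within total variation $2\delta+\sqrt{v/k}$.*

*Proof.* Let the neighbors be $D+x$ and $D+x'$. Choose disjoint blocks $B_1,\dots,B_k$ of $n$ records in $D$, and one record $z_i$ in each $B_i$. For $y\in\mathcal X$ put
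$$P_y=\frac1k\sum_{i=1}^kM(D-z_i+y).$$
Commutativity gives
$$\mu_{x'}P_x=\frac1k\sum_{i=1}^kM(D-z_i+x+x')=\mu_xP_{x'}. \tag{4.2}$$
We show that every $P_y$ is near $M(D)$. The distribution (4.2) is then near both $M(D+x')$ and $M(D+x)$.

Fix $y$. The distributions $M(B_i-z_i+y)$ and $M(B_i)$ are $(\epsilon,\delta)$-close. By Lemma 7.1, the first is within total variation $\delta$ of a distribution with density $L_i\in[e^{-\epsilon},e^\epsilon]$ relative to the second.

Run the protocol on $D$. Let $Y$ be the transcript and $Y_i$ the part produced by $B_i$. The variables $L_i(Y_i)$ are independent and have mean 1. Let $\bar L$ be their average. For every function $f$ with values in $[0,1]$, writing $Pf$ for its expectation under $P$,
$$\big|P_yf-\mathbb E[f(Y)\bar L]\big|\le\delta. \tag{4.3}$$
The $k$ errors of size $\delta$ are averaged here, so they do not accumulate.

Put $\Lambda=kt^2/(2v+2bt/3)$ and $\zeta=te^{-\Lambda}/(2e\Lambda)$. Lemma 7.2 bounds both $\mathbb E(\bar L-1-t)_+$ and $\mathbb E(1-t-\bar L)_+$ by $\zeta$. Hence
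$$(1-t)\,M(D)f-\delta-\zeta\ \le\ P_yf\ \le\ (1+t)\,M(D)f+\delta+\zeta. \tag{4.4}$$

Fix a set $S$ of transcripts. Apply the left inequality with $y=x'$ and $f(Y)=\mathsf P[Y\uplus\mathcal R(x)\in S]$. Apply the right inequality with $x$ and $x'$ exchanged. By (4.2) the two middle terms agree, so
$$(1-t)\,M(D+x)(S)\le(1+t)\,M(D+x')(S)+2\delta+2\zeta .$$
Divide by $1-t$, using $\frac{1+t}{1-t}=e^{\epsilon'}$ and $\frac2{1-t}=1+e^{\epsilon'}$. Condition (4.1) says $\Lambda\ge\ln(1/\beta)\ge1$, and therefore
$$\frac{2\zeta}{1-t}=\frac{(e^{\epsilon'}-1)e^{-\Lambda}}{2e\Lambda}\le\beta .$$
This proves the first claim.

By (4.3) and Lemma 7.2, the total variation between $P_y$ and $M(D)$ is at most $\delta+\frac12\mathbb E|\bar L-1|\le\delta+\frac12\sqrt{v/k}$. The second claim follows from (4.2) and the triangle inequality. □

**Corollary 4.1.** *If $\epsilon\le1$ and $0<\delta\le1/e$, then for every $N\ge n$ the protocol is $(\epsilon',5\delta)$-private with $\epsilon'=6\epsilon\sqrt{(n/N)\ln(1/\delta)}$.*

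*Proof.* There is nothing to prove if $\epsilon'\ge\epsilon$. Otherwise $N>n$, and $k=\lfloor(N-1)/n\rfloor\ge N/(2n)$. We have $t\ge0.46\epsilon'$, $v\le1.09\epsilon^2$ and $b\le1.72\epsilon$. With $\beta=\delta$, the right side of (4.1) is at most
$$13(\epsilon/\epsilon')^2\ln(1/\delta)=\frac{13N}{36n}\le k .$$
Finally, $(1+e)\delta+\delta<5\delta$. □

### 4.1 Optimality of the rate

The following example uses negative binomial fake messages, as in [12].

**Proposition 4.2.** *Fix $\epsilon>0$. For every $n$ there is a protocol on bits, $(\epsilon,0)$-private for $n$ users, with the following property. Put $\kappa=N/n$ and $\omega=b/\sqrt{(e^\epsilon+1)\kappa}$. Suppose the protocol is $(\epsilon',\delta')$-private for $N$ users, where $\kappa\to\infty$, $\ln(\omega/\delta')\to\infty$ and $\ln(\omega/\delta')=o(\kappa)$. Then, uniformly in $n$,*
$$\epsilon'\ge(1-o(1))\,\omega\sqrt{2\ln(\omega/\delta')}.$$

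*Proof.* Let $r=1/(1+e^\epsilon)$ and $\tau=1-e^{-\epsilon}$. All messages are identical. Each user sends a number of fake messages with generating function $\big(\frac{1-r}{1-rz}\big)^{1/n}$. A user holding 1 sends one more message with probability $\tau$.

With $n$ users the number of fake messages is geometric with ratio $r$. Adding a Bernoulli$(\tau)$ variable multiplies the probability of 0 by $1-\tau=e^{-\epsilon}$. It multiplies every other probability by $1-\tau+\tau/r=e^\epsilon$. The true messages of the other users are post-processing, so the protocol is $(\epsilon,0)$-private.

With $N$ users all holding 0, the number $F$ of messages is negative binomial. Its mean is $\kappa r/(1-r)$ and its variance is $\sigma^2=\kappa r/(1-r)^2$, so $\omega=\tau/\sigma$. Changing one bit to 1 gives the likelihood ratio
$$L(j)=1+\tau\,\frac{(1-r)j-r(\kappa-1)}{r(\kappa+j-1)},$$
which increases in $j$.

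Fix $c\in(0,1)$ and put $a=c\sqrt{2\ln(\omega/\delta')}$. Let $S$ be the event $F\ge\mathbb EF+a\sigma$. Since $a\sigma=o(\kappa)$, we have $L\ge1+(1-o(1))a\omega$ on $S$.

The variable $F$ is a sum of $\lfloor\kappa\rfloor$ independent geometric variables and a nonnegative term of bounded mean. The moderate deviation theorem [13, Theorem 3.7.1] applies because $a\to\infty$ and $a=o(\sqrt\kappa)$. It gives $\mathsf P(S)\ge e^{-(1+o(1))a^2/2}$, which is eventually at least $\delta'/\omega$. Privacy on the event $S$ now requires
$$e^{\epsilon'}\ge1+(1-o(1))a\omega-\omega .$$
As $a\to\infty$ and $a\omega\to0$, this gives $\epsilon'\ge(1-o(1))a\omega$. Let $c\to1$. □

We have $\omega^2\ge v/(2\kappa)$. Hence, for $\delta'\le n/N$ and $\ln(1/\delta')=o(N/n)$, the value of $\epsilon'$ in Proposition 4.1 is optimal within a factor $4+o(1)$.

### 4.2 Measurement error

By Corollary 4.1, every lower bound for central differential privacy applies to the $N$-user protocol with the reduced value of $\epsilon$. For counting, the logarithm can be avoided.

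**Corollary 4.2.** *Let the data be bits and let $kn<N$. If an analyzer estimates the number of set bits within $\alpha$ with probability $2/3$ on every dataset, then*
$$2\alpha+1\ \ge\ \min\left\{N,\ \frac1{6\delta+3\sqrt{v/k}}\right\}.$$

*Proof.* Let $g=\lfloor2\alpha\rfloor+1$ and assume $g\le N$. The analyzer distinguishes the datasets with 0 and $g$ set bits, so their transcripts are at total variation at least $1/3$. By Proposition 4.1 this distance is at most $g(2\delta+\sqrt{v/k})$. □

## 5 Reduction to bit flipping and fake records

In Sections 5 and 6 we fix $N\ge n$ and put
$$k=\lfloor N/n\rfloor,\qquad \bar n=\lceil N/k\rceil,\qquad \eta=\frac{(1+2\delta/b)^k-1}2 .$$
Thus $\bar n=n$ when $n$ divides $N$. Also $\eta=0$ when $\delta=0$, and $\eta\le2k\delta/\epsilon$ when $2k\delta\le\epsilon$.

Let $Q$ be any stochastic matrix on $\mathcal X$, and let $0<\gamma<1$. Consider the single-message randomizer that moves a record by a geometric number of $Q$-steps:
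$$T=(1-\gamma)\sum_{j\ge0}\gamma^jQ^j=(1-\gamma)(I-\gamma Q)^{-1}.$$

**Proposition 5.1.** *Suppose that*
$$\left(\frac{1-\gamma}{1+\gamma}\right)^{\bar n}\ge\theta. \tag{5.1}$$
*Then the $N$-user transcript is simulated, with error $\eta$, from the shuffled outputs of $T$ on the same $N$ records.*

*Proof.* Define the signed measures
$$\nu_x=\frac{\mu_x-\gamma\sum_yQ(x,y)\mu_y}{1-\gamma}.$$
Each has total mass 1, and $\mu_x=\sum_yT(x,y)\nu_y$. Expanding the product,
$$M(x_1,\dots,x_N)=\sum_{y_1,\dots,y_N}\ \prod_{i=1}^NT(x_i,y_i)\cdot\nu_{y_1}\cdots\nu_{y_N}. \tag{5.2}$$
The measure $\nu_{y_1}\cdots\nu_{y_N}$ depends only on the histogram of $y_1,\dots,y_N$. The simulator samples from $(\nu_{y_1}\cdots\nu_{y_N})^\natural$. By (5.2) and Lemma 2.1, it suffices to show that $\|\nu_{y_1}\cdots\nu_{y_N}\|\le1+2\eta$.

Split the factors into $k$ blocks with sizes between $n$ and $\bar n$. For a block of size $s$,
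$$\nu_{y_1}\cdots\nu_{y_s}=(1-\gamma)^{-s}\sum_{j=0}^s\binom sj(-\gamma)^j\ell_j. \tag{5.3}$$
Here $\ell_j$ is the distribution of the block's transcript after a uniformly random set of $j$ of its records have each taken one $Q$-step.

The random datasets behind $\ell_j$ and $\ell_{j+1}$ can be coupled to differ in at most one record. Since $s\ge n$, the distributions $\ell_j$ and $\ell_{j+1}$ are $(\epsilon,\delta)$-close. Since $s\le\bar n$, condition (5.1) holds with exponent $s$.

Lemma 8.1 now shows that (5.3) gives every set mass at least $-\delta/b$. Its norm is therefore at most $1+2\delta/b$. Multiplying the $k$ bounds completes the proof. □

### 5.1 Single bit flipping

**Corollary 5.1.** *Let $\mathcal X=\{0,1\}$, and let $0<q<1/2$ satisfy $(1-2q)^{\bar n}\ge\theta$. The transcript is simulated, with error $\eta$, from the sum of the $N$ bits after each is flipped with probability $q$.*

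*Proof.* Let $Q$ exchange 0 and 1, and take $\gamma=q/(1-q)$. Then $T=(I+\gamma Q)/(1+\gamma)$ flips a bit with probability $q$, and $\frac{1-\gamma}{1+\gamma}=1-2q$. □

To show that this frequency is the best possible, we use the split-and-mix theorem [14], in the form of [9, Theorem 3.2]. For each $n$ and $\xi>0$, users can encode bits as multisets of one-bit messages with two properties. First, the XOR of a user's messages is the encoded bit. Second, the transcript of $n$ users is within total variation $\xi$ of a distribution that depends only on the XOR of their bits.

The **parity protocol** is a variant of the OR protocol of [9]. Each user flips the input bit with probability $q_0<1/2$, where $(1-2q_0)^n=\theta$, and encodes the result by split-and-mix.

With $n$ users, the XOR is the true parity flipped with probability $1/(1+e^\epsilon)$. The protocol is therefore $(\epsilon,(1+e^\epsilon)\xi)$-private, and it meets the standing assumption for any prescribed $\delta>0$. With $N$ users of whom $c$ hold 1, the XOR $W$ of all messages satisfies
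$$\mathbb E(-1)^W=(-1)^c\,\theta^{N/n}. \tag{5.4}$$

**Proposition 5.2.** *Any simulation of the $N$-user parity protocol from bit flipping with frequency $q\le1/2$ has error at least*
$$\tfrac12\big(\theta^{N/n}-(1-2q)^N\big),$$
*however small $\delta>0$ is.*

*Proof.* Draw the input uniformly from $\{0,1\}^N$. Given all the flipped bits, the true parity has bias of absolute value $(1-2q)^N$. No $\pm1$-valued function of the simulator's output can have larger correlation with $(-1)^c$. The real protocol attains correlation $\theta^{N/n}$ by (5.4). The two correlations differ by at most twice the simulation error. □

When $n$ divides $N$, the simulation error thus vanishes with $\delta$ for all protocols if and only if $(1-2q)^n\ge\theta$. For other $N$ we show only that the critical value of $1-2q$ lies between $\theta^{1/n}$ and $\theta^{1/\bar n}$.

### 5.2 Clear reports with fake records

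Let $\pi$ be any distribution on $\mathcal X$. Each user reports the true record in the clear. With probability $(1-\gamma)\gamma^j$, the user also sends $j$ fake records drawn independently from $\pi$. For uniform $\pi$ this is the Clear Reports Protocol of [1, Section 5.1], with a random number of fake records.

**Corollary 5.2.** *Under (5.1), the transcript is simulated with error $\eta$ from the shuffled clear and fake records.*

*Proof.* The simulator adds one more geometric batch of fake records. The total number $m$ of fake records then has probability $\binom{N+m}m\gamma^m(1-\gamma)^{N+1}$. The simulator puts all $N+m$ records in uniformly random order and keeps the first $N$.

In this order, each true/fake pattern with $m$ fake entries has probability $\gamma^m(1-\gamma)^{N+1}$. This is the law of independent coins, each showing "fake" with probability $\gamma$, stopped just before the $(N+1)$-st "true". So the number of fake records kept is $\mathrm{Bin}(N,\gamma)$. Given that number, the true records kept form a uniformly random subset.

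The kept histogram is therefore distributed as if each record had been replaced by a draw from $\pi$ independently with probability $\gamma$. This is the randomizer $T$ for the matrix $Q$ whose rows all equal $\pi$. Apply Proposition 5.1. □

The expected number of fake records sent is $N\gamma/(1-\gamma)$. At equality in (5.1) and for large $n$, it is about $\frac k2\ln\frac1\theta$.

## 6 Noise in the counts

For small $\epsilon$, Corollary 5.1 exhibits noise of variance about $\frac k2\ln\frac2\epsilon$ when $n$ is large. Section 4 points to the larger variance $k/v\approx k/\epsilon^2$. Proposition 5.2 shows that bit flipping cannot account for the difference. Geometric noise does.

Put $\rho=e^{-\epsilon}$. For $x\ne y$, define a signed measure $A_{xy}$ of total mass 1 by
$$\mu_x=\rho\,\mu_y+(1-\rho)A_{xy}. \tag{6.1}$$

**Lemma 6.1.** *Consider a product of $N$ factors, at most $k$ of the form $A_{xy}$ and the rest of the form $\mu_z$. Its norm is at most $1+2\eta$.*

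*Proof.* For a dataset $D$ of size $n-1$ and any set $S$,
$$\big(A_{xy}M(D)\big)(S)=\frac{e^\epsilon M(D+x)(S)-M(D+y)(S)}b\ge-\frac\delta b .$$
Hence $\|A_{xy}M(D)\|\le1+2\delta/b$. Since $N\ge kn$, each signed factor can be grouped with its own $n-1$ ordinary factors. □

### 6.1 Geometric noise

Fix any pairs $(x_1,y_1),\dots,(x_k,y_k)$ of values with $x_i\ne y_i$. Let $G_1,\dots,G_k$ be independent, with $\mathsf P[G_i=j]=(1-\rho)\rho^j$. Write $\mathbf e_x$ for the indicator vector of $x$. For a dataset $D$ with histogram $h$, put
$$Z=h+\sum_{i=1}^kG_i\,(\mathbf e_{y_i}-\mathbf e_{x_i}).$$

**Proposition 6.1.** *There is a randomized map $K$ such that, for every dataset $D$ of size $N$, the total variation between $M(D)$ and $K(Z)$ is at most*
$$\eta+\mathsf P[\mathrm{Bin}(m,1-\rho)<k],\qquad\text{where } m=\min_ih_{x_i}.$$
*The second term is at most $e^{-m(1-\rho)/8}$ when $m(1-\rho)\ge2k$.*

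*Proof.* We rewrite the formal product $M(D)=\prod_x\mu_x^{h_x}$ at random, in $k$ rounds. A step of round $i$ takes one factor $\mu_{x_i}$ and does one of two things:

- With probability $\rho$, it replaces the factor by $\mu_{y_i}$, and the round continues.
- With probability $1-\rho$, it replaces the factor by $A_{x_iy_i}$, and the round ends.

If no factor $\mu_{x_i}$ is available, the whole process halts early. Let $V$ be the final product. The number of steps is bounded, and by (6.1) each step preserves the expected product. Hence $\mathbb EV=M(D)$. By Lemmas 6.1 and 2.1, $\mathbb EV^\natural$ is within total variation $\eta$ of $M(D)$.

Couple the process with $Z$ so that round $i$ continues $G_i$ times. Let $k_x$ be the number of indices $i$ with $x_i=x$. Unless the process halts early,
$$V=\prod_{i=1}^kA_{x_iy_i}\cdot\prod_x\mu_x^{Z_x-k_x},$$
which depends only on $Z$. Let $K(Z)$ sample from the normalized positive part of this product. Define $K(Z)$ arbitrarily when an exponent is negative.

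Each step uses up one factor, so an early halt requires $\sum_i(G_i+1)>m$. This event has probability $\mathsf P[\mathrm{Bin}(m,1-\rho)<k]$. The last claim is the Chernoff bound. □

For bits, $Z$ is equivalent to $c\pm G_1\pm\dots\pm G_k$, where $c$ is the number of set bits and the signs are fixed at will. Its variance is $k/v$.

Two opposite signs give the geometric mechanism. Not every central $\epsilon$-private algorithm on counts is a post-processing of that mechanism [15]. Up to the stated error, every shuffle protocol with $N\ge2n$ is.

**Proposition 6.2.** *The number $k$ cannot be increased. On any $k+2$ consecutive values of $c$, every simulation of the parity protocol from $c\pm G_1\pm\dots\pm G_{k+1}$ has error at least $\frac12(\theta^{N/n}-\theta^{k+1})>0$ at one of these values.*

*Proof.* Let $\varphi(z)\in[-1,1]$ be the mean of $(-1)^W$ when the simulator receives $z$. Put
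$$\tilde g(c)=\mathbb E\varphi(c\pm G_1\pm\dots\pm G_{k+1}),\qquad g(c)=(-1)^c\theta^{N/n}.$$
Let $U$ be the shift $Uf(c)=f(c+1)$, and let $\Delta=\prod_{i=1}^{k+1}\frac{I-\rho U^{\pm1}}{1-\rho}$, with the same signs as the noise. Then $\Delta\tilde g=\varphi$ and $\Delta g=\theta^{-(k+1)}g$.

The operator $\Delta$ involves $k+2$ consecutive arguments, and its coefficients have absolute sum $\theta^{-(k+1)}$. If the error is at most $\eta'$ on these arguments, then $|g-\tilde g|\le2\eta'$ there by (5.4). Hence
$$\theta^{N/n-(k+1)}\le1+2\eta'\theta^{-(k+1)},$$
which is the claim. □

### 6.2 The zero valued collection

The Notes bound the privacy loss of bit flipping by that of a collection of zero bits [1, Section 4.1]. Under pure privacy, such a collection bounds every protocol.

**Proposition 6.3.** *Let $\mathcal X=\{0,1\}$, $\delta=0$ and $n\ge2$. Put $q=1/(1+e^\epsilon)$ and $p=1-q$. The transcripts of any two neighboring datasets of size $N$ are, in one of the two orders, a common post-processing of*
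$$\mathrm{Bin}(k,q)\qquad\text{and}\qquad\mathrm{Bin}(k-1,q)+\mathrm{Ber}(p).$$
*In particular, this pair bounds their entire privacy curve and all their Rényi divergences.*

*Proof.* The neighbors share $N-1\ge2k-1$ records. After exchanging the labels 0 and 1 if necessary, at least $k-1$ of these are 0. The two transcript distributions are then $\mu_0^k\Pi$ and $\mu_0^{k-1}\mu_1\Pi$, where $\Pi$ is a product of $N-k$ ordinary factors.

From (6.1) we get $\mu_0=pA_{01}+qA_{10}$ and $\mu_1=qA_{01}+pA_{10}$. Expanding writes the two distributions as mixtures of the measures $K(s)=A_{01}^{k-s}A_{10}^s\Pi$, with $s$ distributed as stated. Each $K(s)$ is a probability distribution by Lemma 6.1, since $\eta=0$. □

## 7 Appendix A: bounded likelihood ratios

The first lemma is a standard clipping argument; compare the conversion from approximate to pure privacy in [5].

**Lemma 7.1.** *If $P$ and $Q$ are $(\epsilon,\delta)$-close, then $P$ is within total variation $\delta$ of a distribution $P''$ with $e^{-\epsilon}Q\le P''\le e^\epsilon Q$.*

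*Proof.* Clip $P$ pointwise to $[e^{-\epsilon}Q,e^\epsilon Q]$, obtaining $P'$. This removes mass $a\le\delta$ and adds mass $a'\le\delta$. The upper envelope has mass above 1 and the lower envelope has mass below 1. So a convex combination $P''$ of $P'$ with one of them has mass 1, and $\|P''-P'\|=|a-a'|$. Thus $\|P-P''\|\le a+a'+|a-a'|\le2\delta$. □

**Lemma 7.2.** *Let $\bar L$ be the average of $k$ independent variables of mean 1 with values in $[e^{-\epsilon},e^\epsilon]$. Then $\mathrm{Var}\,\bar L\le v/k$. For $t>0$ and $\Lambda=kt^2/(2v+2bt/3)$,*
$$\mathbb E\big(\pm(\bar L-1)-t\big)_+\le\frac{te^{-\Lambda}}{2e\Lambda}.$$

*Proof.* For each variable $L$, the inequality $\mathbb E(e^\epsilon-L)(L-e^{-\epsilon})\ge0$ gives $\mathrm{Var}\,L\le e^\epsilon+e^{-\epsilon}-2=v$. Also $|L-1|\le b$. Bernstein's bound therefore gives
$$\ln\mathbb Ee^{\pm u(L-1)}\le\frac{vu^2}{2(1-bu/3)}\qquad(0<u<3/b).$$
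With $u=t/(v+bt/3)$ this yields $\mathbb Ee^{ku(\pm(\bar L-1)-t)}\le e^{-\Lambda}$. Now use $y_+\le e^{kuy}/(eku)$ and $ku=2\Lambda/t$. □

## 8 Appendix B: positivity of alternating binomial sums

**Lemma 8.1.** *Let $s\ge1$ and $0<\gamma<1$ satisfy $\big(\frac{1-\gamma}{1+\gamma}\big)^s\ge\theta$. Let $\ell_0,\dots,\ell_s$ be nonnegative numbers with $\ell_i\le e^\epsilon\ell_j+\delta$ whenever $|i-j|=1$. Then*
$$(1-\gamma)^{-s}\sum_{j=0}^s\binom sj(-\gamma)^j\ell_j\ \ge\ -\frac\delta b .$$

*Proof.* We write the sum as a nonnegative combination of the assumed inequalities.

Let $w_j=\binom sj\gamma^j$, and let $E$ and $O$ be the sums of $w_j$ over even and odd $j$. Then $E\pm O=(1\pm\gamma)^s$, so the hypothesis says that $\lambda=E/O\ge e^\epsilon$.

Put $u_j=w_j/\lambda$ for even $j$ and $u_j=w_j$ for odd $j$, with $u_j=0$ outside $[0,s]$. The even and the odd terms of $u$ each sum to $O$. Define
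$$a_j=u_j-u_{j-1}+u_{j-2}-\dots=\sum_{\substack{0\le i\le j\\ i\equiv j\ (\mathrm{mod}\ 2)}}(u_i-u_{i-1}).$$
Then $a_{-1}=a_s=0$ and $a_{j-1}+a_j=u_j$.

We claim that every $a_j$ is nonnegative. Fix the parity of $i$. For $0\le i\le s+1$,
$$\frac{u_i}{u_{i-1}}=\lambda^{\pm1}\gamma\,\frac{s-i+1}i,$$
where the sign depends only on the parity and the value at $i=0$ is $+\infty$. This ratio decreases in $i$. So along one parity class the differences $u_i-u_{i-1}$ are first nonnegative and then nonpositive. They sum to zero, and hence all their partial sums are nonnegative. This proves the claim.

Let $j^{\mathrm e}$ and $j^{\mathrm o}$ be the even and the odd member of $\{j,j+1\}$. Comparing coefficients by means of $a_{j-1}+a_j=u_j$ gives
$$\sum_{j=0}^s(-1)^jw_j\ell_j=\sum_{j=0}^{s-1}a_j\big(\lambda\ell_{j^{\mathrm e}}-\ell_{j^{\mathrm o}}\big)\ \ge\ -\delta\sum_{j=0}^{s-1}a_j=-\delta O .$$
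Divide by $(1-\gamma)^s=(\lambda-1)O$ and use $\lambda-1\ge b$. □
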